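# The Resolution Limit of Adaptive Phylogenetic Reconstruction under Unknown Site Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic reconstruction algorithm is adaptive fast converging if it recovers every edge of weight greater than $\varepsilon$ from $\mathrm{poly}(n)/\varepsilon^2$ sites, however short the other edges are. Gronau, Moran and Snir gave such an algorithm for the symmetric two-state model in which all sites evolve at one rate. We determine how far this guarantee extends when the sites have independent rates drawn from an unknown distribution on a fixed interval $[1/R,R]$, and edge weights are at most a constant. Ordinary fast convergence is known to be possible in this model.

We show that adaptive fast convergence is impossible, and that the obstacle is governed by the total weight $W$ of the tree. There are binary trees in which an edge of weight $\exp(-O(W))$ cannot be recovered from sequences of any length, although all other edges have constant weight. This is tight up to the constant in the exponent. We give a procedure which, on every tree in the model and from $k$ sites, returns with high probability no false edges and all edges heavier than $\mathrm{poly}(n)/\sqrt k+O(\exp(-cW))$, for a constant $c>0$. The procedure needs no lower bound on edge weights and no bound on degrees. It uses exhaustive search and does not run in polynomial time.

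## 1 Introduction.

A phylogenetic tree is inferred from an alignment of $k$ sites observed at its $n$ leaves (taxa). The sequence length needed to recover the whole tree grows as its shortest edge shrinks. *Fast converging* algorithms, beginning with [4], succeed with $k=\mathrm{poly}(n)$ when all edge weights lie in a fixed interval $[f,g]$. Gronau, Moran and Snir [6] asked for a guarantee in which $f$ plays no part. For a fixed upper bound $g$ on the weights, their notion reads as follows.

**Definition 1.1.** An algorithm is *adaptive fast converging* if, for every $\varepsilon>0$, it recovers with high probability all edges heavier than $\varepsilon$ once
$$k\ge \mathrm{poly}(n)/\varepsilon^2. \tag{1}$$

They achieved (1) in the Cavender–Farris–Neyman (CFN) model, with an output containing no false edges. Daskalakis, Mossel and Roch [3] obtained a similar guarantee and extended it to forests. It is remarked in [6] that the results may be carried over to richer models of evolution. The question we study is where this stops being true.

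The most common enrichment of the model lets sites evolve at different rates. When the distribution of rates is unknown, the known results point in both directions. Steel, Székely and Hendy [16] showed that different topologies can generate identical two-state data, if edge weights and rate distributions may be chosen freely. Identifiability results are available for gamma rates [1] and for generic finite mixtures on large trees [13]. Closest to our work, Mossel and Roch [11] treated a broad nonparametric class of rate distributions. They gave a polynomial-time fast converging algorithm for binary trees with weights in $[f,g]$, provided that $n$ exceeds an unspecified function of $f$, $g$ and the class. These results leave open whether (1) can be achieved, and how short an edge can be and still be recovered.

We answer both questions for the CFN model with rates in $[1/R,R]$, where $R>1$ is fixed, and edge weights at most $g$. Let $W(T)$ be the sum of the edge weights of the tree $T$. Below, $c$ and $C$ are positive constants depending only on $g$ and $R$.

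Our first result is a lower bound. Take any binary topology and any internal edge, and give this edge weight $\exp(-Cn)$. The other edges can be given weights in $[g/2,g]$ so that the three possible resolutions at the chosen edge generate *exactly* the same data, under suitable rate distributions (Theorem 3.2). This holds however close $R$ is to $1$. It follows that on trees of total weight about $W$, no algorithm can guarantee recovery of edges of weight
$$\exp(-C(W+1)), \tag{2}$$
however large $n$ and $k$ are (Corollary 3.3). Hence this model admits fast convergence but not adaptive fast convergence. The guarantee for one edge has to depend on the weights of the others.

Our second result is that it need only depend on their sum. A single procedure, which knows $g$ and $R$, returns with probability at least $1-1/n$ a tree with no false edges that contains every edge of $T$ heavier than
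$$\frac{n^C}{\sqrt k}+C\exp(-cW(T)) \tag{3}$$
(Theorem 4.3). A term of order $1/\sqrt k$ is needed even without rate variation [14], and the second term is needed by (2). So, in the worst case and for small $\varepsilon$, a total weight of order $\log(1/\varepsilon)$ is necessary and sufficient for (1). The tree may have arbitrary degrees and any number of arbitrarily short edges.

The purpose of the second result is to show that the first is tight. It does not subsume [11], whose algorithm is efficient and allows unbounded rates and more than two states. The lower bound is also specific to the substitution model. Under the Jukes–Cantor model, for instance, linear invariants identify the topology for any rate distribution [8, 17].

As in [11, 15], we use edge-disjoint parts of the tree as independent measurements of the rate of a site. Averaging $O(W)$ such measurements estimates the rate only to within about $W^{-1/2}$, which is far from the accuracy in (3). We therefore do not estimate the rate. We use the measurements to *simulate* events whose probabilities are prescribed functions of the rate, with exponentially small error. The simulation builds on the Bernoulli factory of Nacu and Peres [12]. Their algorithm requires identical coins, and we extend it to coins with different biases.

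Section 2 fixes notation, and Section 3 proves the lower bound. The upper bound is then presented from the top down. Section 4 gives the reconstruction procedure and reduces its analysis to a statement about two models with close site distributions. Section 5 finds independent measurements in two trees at once, and Section 6 develops the simulation. Section 7 uses these to compare the two tree metrics, and Section 8 passes from metrics to edges.

## 2 Definitions and Notations.

Throughout, $g>0$ and $R>1$ are fixed. Constants, including those implicit in $O(\cdot)$, depend only on $g$ and $R$ unless stated otherwise. The positive constants $c$ and $C$ may differ between statements.

**Trees:** A tree $T$ over a set $S$ of $n\ge4$ taxa has leaf set $S$, internal degrees at least three, and positive edge weights $w(e)$. Its total weight is $W(T)$ and its path metric is $d_T$. The tree $sT$ is obtained by multiplying all weights by $s$. Each edge induces a *split* of $S$, and an output tree *recovers* the edge if it has the same split. An *$\varepsilon$-contraction* of $T$ is a topology which has only splits of $T$ and recovers every edge heavier than $\varepsilon$.

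For $B\subseteq S$, let $T[B]$ be the smallest subtree containing $B$, and let $w(T[B])$ be its total weight. Two disjoint sets $B,B'$ are *separated* in $T$ if $T[B]$ and $T[B']$ have no common edge.

**Even sets:** For a set $F\subseteq S$ of even size, let $J_T(F)$ be the set of edges with an odd number of members of $F$ on each side. These edges lie in $T[F]$. We write $d_T(F)$ for their total weight, so that $d_T(\{a,b\})=d_T(a,b)$.

**Models:** A *model* is a pair $(T,\mu)$, where $T$ has all weights at most $g$ and $\mu$ is a probability distribution on $[1/R,R]$. In particular $W(T)\le2gn$. A site $X\in\{\pm1\}^S$ is generated as follows. A rate $r$ is drawn from $\mu$. Given $r$, the edges receive independent signs $\xi_e\in\{\pm1\}$ with means $\exp(-2rw(e))$. An arbitrary root receives an independent uniform sign. Then $X_a$ is the root sign multiplied by the signs $\xi_e$ on the path to $a$.

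The law of $X$ is denoted $P_{T,\mu}$. The input to an algorithm consists of $k$ independent sites. When $r=1$ always, this is the model of [6]. We write $\mathrm{TV}$ for total variation distance, and put
$$X_F=\prod_{a\in F}X_a,\qquad \varphi_\mu(x)=\int \exp(-2rx)\,d\mu(r).$$

For odd $F$ we have $\mathbb E X_F=0$, and for even $F$ we have $X_F=\prod_{e\in J_T(F)}\xi_e$. Together with Fourier inversion on $\{\pm1\}^S$, this gives the following standard facts (see [7, 16]).

**Observation 2.1.**

1. For even $F$, $\mathbb E[X_F\mid r]=\exp(-2r\,d_T(F))$ and $\mathbb EX_F=\varphi_\mu(d_T(F))$.
2. $\mathrm{TV}(P_{T,\mu},P_{T',\mu'})\le 2^n\max_{F\text{ even}}|\varphi_\mu(d_T(F))-\varphi_{\mu'}(d_{T'}(F))|$.
3. Let $B_1,\dots,B_m$ be pairwise separated in $T$, and let $Z_i$ be a function of the variables $X_F$ with $F\subseteq B_i$ even. Then $Z_1,\dots,Z_m$ are independent given $r$.

## 3 An Edge That No Sequence Length Resolves.

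The data depend on $\mu$ only through the values of $\varphi_\mu$ at the points $d_T(F)$. In general there are exponentially many such points. We choose weights for which there are only $O(n)$, and for which each point determines whether a new edge would move it. The movement can then be cancelled by a change of $\mu$.

Let $h=g/32$ and $I=[\exp(-2Rh),\exp(-2h/R)]$. Let $\mu_0$ be the rate distribution under which $t=\exp(-2rh)$ is uniform on $I$.

**Lemma 3.1.** There is a constant $K$ with the following property. For every $N\ge1$, all bits $b_0=0,b_1,\dots,b_N$, and every $0<\varepsilon\le K^{-N}$, there is a distribution $\mu$ on $[1/R,R]$ such that
$$\varphi_\mu(jh+\varepsilon b_j)=\varphi_{\mu_0}(jh)\qquad(0\le j\le N).$$

*Proof.* Let $\nu$ be the uniform distribution on $I$. Let $\mathcal P$ be the space of polynomials of degree at most $N$, with the supremum norm on $I$. Give $\mathbb R^{N+1}$ the maximum norm, and define linear maps $A,B:\mathcal P\to\mathbb R^{N+1}$ by
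$$(Aq)_j=\int t^jq\,d\nu,\qquad (Bq)_j=\int t^j\bigl(1-t^{\varepsilon b_j/h}\bigr)q\,d\nu .$$
Since $t^{\varepsilon/h}=\exp(-2r\varepsilon)$, we have $\|B\|\le2R\varepsilon$.

To invert $A$, let $\ell_0,\dots,\ell_N$ be the Legendre polynomials on $I$, orthonormal with respect to $\nu$. They satisfy $\|\ell_i\|\le\sqrt{2i+1}$. By their three-term recurrence, the absolute values of the coefficients of $\ell_i$ sum to at most $\sqrt{2i+1}\,K_0^i$, where $K_0\ge1$ depends only on $I$. Hence $|\int q\ell_i\,d\nu|\le\sqrt{2i+1}\,K_0^i\|Aq\|$. Expanding $q$ in this basis gives
$$\|q\|\le(N+1)^2K_0^N\|Aq\|.$$

So $A$ is invertible, and for a large enough $K$ we have $\|A^{-1}B\|\le1/3$. The contraction $q\mapsto A^{-1}B(1+q)$ then has a fixed point $q$, and $\|q\|\le1/2$. The equation $Aq=B(1+q)$ says that
$$\int t^{\,j+\varepsilon b_j/h}(1+q)\,d\nu=\int t^j\,d\nu\qquad(0\le j\le N).$$
The case $j=0$ shows that the positive measure $(1+q)\nu$ has mass one. Take $\mu$ to be the corresponding distribution of $r$. ∎

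**Theorem 3.2.** There is a constant $C$ for which the following holds. Take any binary topology on $n\ge4$ taxa and any internal edge $e$. Let $T_0$ be obtained by contracting $e$, and let $T_1,T_2,T_3$ be the three binary resolutions of $T_0$. The edges of $T_0$ can be given weights in $[g/2,g]$ so that, if the additional edge of each $T_i$ has any weight $0<\varepsilon\le\exp(-Cn)$, then there are distributions $\mu_1,\mu_2,\mu_3$ on $[1/R,R]$ with
$$P_{T_0,\mu_0}=P_{T_1,\mu_1}=P_{T_2,\mu_2}=P_{T_3,\mu_3}.$$

*Proof.* Let $f_0,\dots,f_3$ be the edges at the vertex of degree four in $T_0$. Give $f_l$ weight $(16+2^l)h$, and give every other edge weight $16h$. For every even $F$ we have $d_{T_0}(F)=jh$, where $j$ is an integer with $0\le j\le N:=32n$. Moreover, $f_l\in J_{T_0}(F)$ exactly when the binary digit of $j$ in position $l$ is $1$.

Fix $i$, and let $f_l,f_{l'}$ be the two edges at one end of the new edge of $T_i$. The old edges induce the same splits as before, so their membership in $J(F)$ is unchanged. By parity, the new edge is in $J_{T_i}(F)$ if and only if exactly one of $f_l,f_{l'}$ is. Therefore
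$$d_{T_i}(F)=jh+\varepsilon b_j,$$
where $b_j$ is the sum modulo $2$ of the digits of $j$ in positions $l$ and $l'$. In particular $b_0=0$.

Choose $C$ so that $\exp(-Cn)\le\min\{g,K^{-32n}\}$ for all $n\ge 4$. Lemma 3.1 gives $\mu_i$ with $\varphi_{\mu_i}(d_{T_i}(F))=\varphi_{\mu_0}(d_{T_0}(F))$ for all even $F$. Observation 2.1(2) completes the proof. ∎

Adding taxa does not help if they add little weight.

**Corollary 3.3.** There is a constant $C$ for which the following holds. Let $L\ge0$, $n\ge L/g+5$ and $k\ge1$, and consider any algorithm, possibly randomized, which outputs a tree from $k$ sites. Then there is a model $(T,\mu)$ on $n$ taxa, with $T$ binary and $L\le W(T)\le L+5g$, in which some edge of weight $\exp(-C(L+1))$ is recovered with probability less than $0.4$.

*Proof.* Apply Theorem 3.2 with $n_0=\lceil L/g\rceil+4$ taxa and $\varepsilon=\exp(-C(L+1))$, which is allowed when $C$ is large. The trees $T_1,T_2,T_3$ have total weight $(n_0-2)g+15h+\varepsilon\in[L,L+4.5g]$. If $n>n_0$, replace one fixed leaf in each of them by the same rooted binary tree with $n-n_0+1$ leaves. Give all its edges a weight $\zeta\le g/(4n)$.

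Except with probability at most $2nkR\zeta$, no site changes on any new edge. The alignment is then the original one with a row repeated, and that alignment has the same law in all three models. The three splits of weight $\varepsilon$ are pairwise incompatible, so an output tree has at most one of them. Hence in one of the models the correct split is returned with probability at most $1/3+2nkR\zeta$. This is less than $0.4$ for small $\zeta$. ∎

Taking $L=0$ gives a constant $\varepsilon$ for which (1) fails for every $n\ge5$ and every $k$. Thus no algorithm is adaptive fast converging in this model, even if it is allowed to return false edges.

## 4 A Reconstruction Procedure Matching the Lower Bound.

The upper bound rests on the following statement, which is proved in Sections 5–8.

**Theorem 4.1.** There are constants $c,C$ such that, for any two models $(T,\mu)$ and $(T',\mu')$ over the same $n$ taxa with $\mathrm{TV}(P_{T,\mu},P_{T',\mu'})\le\delta$, every edge of $T$ heavier than
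$$C\bigl(n^C\delta+\exp(-cW(T))\bigr)$$
induces a split of $T'$.

The procedure searches a finite family of models. We discretize the rate distribution by matching moments, as is usual for mixtures (see e.g. [5]).

**Lemma 4.2.** There is a family $\mathcal N$ of $\exp(O(n^2))$ models over $S$ such that every model over $S$ is within total variation distance $\exp(-n)$ of a member of $\mathcal N$ with the same topology.

*Proof.* By Carathéodory's theorem, any $\mu$ shares its first $D$ moments with a distribution $\tilde\mu$ on $[1/R,R]$ that has at most $D+1$ atoms. For $0\le x\le2gn$, Taylor's theorem gives
$$|\varphi_\mu(x)-\varphi_{\tilde\mu}(x)|\le\frac{2(4Rgn)^{D+1}}{(D+1)!}.$$
By Observation 2.1(2), some $D=O(n)$ ensures that replacing $\mu$ by $\tilde\mu$ moves the site distribution by at most $\exp(-n)/2$.

The resulting model is described by one of $\exp(O(n\log n))$ topologies and by $O(n)$ bounded real parameters: the edge weights, and the positions and masses of the atoms. If each parameter changes by at most $\zeta$, then coupling the choice of atom and the edge signs shows that the site distribution moves by $O(n\zeta)$. For each topology, divide the parameter space into cubes of side $c\exp(-n)/n$. Select one model from each cube that contains one. ∎

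For $M,M'\in\mathcal N$ let $A_{M,M'}=\{x:P_M(x)>P_{M'}(x)\}$. Testing these sets is the method of Yatracos [18]. Let $\hat P$ be the empirical distribution of the $k$ sites, and let $C_0$ be a sufficiently large constant.

**Procedure Consensus_Reconstruct:**

1. Set $\delta\leftarrow\max\{\exp(-n),\,C_0n/\sqrt k\}$.
2. Keep each $M\in\mathcal N$ which satisfies $|P_M(A)-\hat P(A)|\le2\delta$ for all sets $A=A_{M',M''}$ with $M',M''\in\mathcal N$.
3. Return the topology whose splits are those common to all the kept trees. If no model is kept, return the star.

**Theorem 4.3.** There are constants $c,C$ such that, for every model $(T,\mu)$ on $n$ taxa and every $k\ge1$, Consensus_Reconstruct returns an $\varepsilon$-contraction of $T$ with probability at least $1-1/n$, where
$$\varepsilon=\frac{n^C}{\sqrt k}+C\exp(-cW(T)).$$

*Proof.* Write $P=P_{T,\mu}$. We have $k\delta^2\ge C_0^2n^2$. By Hoeffding's inequality, $|\hat P(A)-P(A)|\le\delta$ for all the tested sets, except with probability at most $2|\mathcal N|^2\exp(-2k\delta^2)\le1/n$. Assume that this event holds.

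Let $M^*$ be the member of $\mathcal N$ given by Lemma 4.2. It is kept, and it has the topology of $T$. Hence the output has no false edges.

Any kept model $M$ satisfies
$$\mathrm{TV}(P_M,P_{M^*})=P_M(A_{M,M^*})-P_{M^*}(A_{M,M^*})\le4\delta,$$
so $\mathrm{TV}(P_M,P)\le5\delta$. By Theorem 4.1, the output recovers every edge of $T$ heavier than $C(5n^C\delta+\exp(-cW(T)))$. Since $W(T)\le2gn$, the term $n^C\exp(-n)$ is $O(\exp(-W(T)/4g))$. Adjusting the constants gives the stated bound. ∎

**Corollary 4.4.** There is a constant $C$ such that, for $0<\varepsilon\le1/2$ and every model with $W(T)\ge C\ln(1/\varepsilon)$, an $\varepsilon$-contraction of $T$ is returned with probability at least $1-1/n$ whenever $k\ge n^C/\varepsilon^2$.

## 5 Independent Measurements in Two Trees.

In this section all trees have weights at most $g$. Their weight may be spread over many very short edges, so we begin by transferring it to the taxa.

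**Lemma 5.1.** For every tree $T$ there is a function $\omega:S\to[0,g]$, extended additively to sets, such that:

1. $\omega(S)\ge W(T)/2$.
2. $w(T[B])\ge\omega(B)-g$ for every nonempty $B\subseteq S$.
3. For every cyclic ordering $a_1,\dots,a_n,a_{n+1}=a_1$ of $S$, we have $\sum_i\min\{d_T(a_i,a_{i+1}),g\}\ge\omega(S)$.

*Proof.* Root $T$ at an internal vertex. At each internal vertex, mark one lightest edge leading to a child. Every internal vertex has at least two children, so the unmarked edges carry at least half of the total weight.

From the lower end of an unmarked edge $e$, follow marked edges down to a taxon $a(e)$. The map $e\mapsto a(e)$ is injective, because $e$ is the first unmarked edge above $a(e)$. Put $\omega(a(e))=w(e)$, and put $\omega=0$ elsewhere. This gives (1).

For (2), let $z$ be the lowest common ancestor of $B$. If $a(e)\in B$ but $e$ is not in $T[B]$, then the path from $z$ to $a(e)$ is entirely marked. At most one taxon has this property.

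For (3), let $0\le t<g$, and delete the unmarked edges heavier than $t$. Suppose there are $\kappa(t)$ of them. Each of the $\kappa(t)+1$ components contains a taxon, reached along marked edges. So at least $\kappa(t)$ consecutive pairs of the ordering lie in different components, and these pairs are at distance greater than $t$. Integrating over $t$ gives (3). ∎

**Corollary 5.2.** There are constants $c,C$ such that $\mathrm{TV}(P_{T,\mu},P_{T',\mu'})\le1/n$ implies $W(T')\ge cW(T)-C$.

*Proof.* Order the taxa cyclically by a depth-first traversal of $T'$, so that $\sum_id_{T'}(a_i,a_{i+1})=2W(T')$. Let $Z\in[0,n]$ count the indices $i$ with $X_{a_i}\ne X_{a_{i+1}}$. In any model, two taxa at distance $d$ disagree with probability between $c_1\min\{d,g\}$ and $Rd$, for a constant $c_1>0$.

Thus the mean of $Z$ is at most $2RW(T')$ in the second model. By Lemma 5.1, it is at least $c_1W(T)/2$ in the first. The two means differ by at most $1$. ∎

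**Lemma 5.3.** Let $T$ be a tree, let $\omega:S\to[0,g]$ be any function, and let $g\le\theta\le\omega(S)$. There is a set $S_1$ with $\theta\le\omega(S_1)<2\theta$ which is separated in $T$ from $S\setminus S_1$.

*Proof.* Root $T$ at an internal vertex. Let $v$ be a lowest vertex whose descendant taxa have mass at least $\theta$. If $v$ is a taxon, take $S_1=\{v\}$. Otherwise each branch below $v$ has mass less than $\theta$. Collect such branches until their total mass first reaches $\theta$, and let $S_1$ be their taxa. The subtree $T[S_1]$ uses only edges of the collected branches, and $T[S\setminus S_1]$ uses none of them. ∎

Call an even set $F$ a *probe* of $T$ if $g/2\le d_T(F)\le2000g$.

**Lemma 5.4.** Let $T,T'$ be trees over $S$ with $W:=\min\{W(T),W(T')\}\ge1000g$. There are sets $B_0,B_1,B_2$, pairwise separated in both trees, such that:

1. Each of $B_0$ and $B_1$ contains at least $W/(2000g)$ probes of $T$ which are pairwise separated in $T$.
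2. $B_2$ contains at least $W/(2000g)$ probes of $T'$ which are pairwise separated in $T'$.

*Proof.* Let $\omega_0=\omega_1$ be the function of Lemma 5.1 for $T$, and let $\omega_2$ be the one for $T'$. Start with $B_0=B_1=B_2=S$.

For each of the two trees and each pair $i<j$, perform the following step. Apply Lemma 5.3 in that tree, to the function which equals $\omega_i$ on $B_i$ and zero elsewhere, with $\theta=\omega_i(B_i)/3$. This divides $S$ into two separated parts, each carrying at least a third of $\omega_i(B_i)$. One of the parts carries at least half of $\omega_j(B_j)$. Intersect $B_j$ with that part, and intersect $B_i$ with the other.

Each set is changed four times and retains at least a third of its mass each time. So $\theta\ge W/162\ge g$ at every step, and at the end $\omega_i(B_i)\ge\omega_i(S)/81$. Separation is preserved by taking subsets, so the final sets are pairwise separated in both trees.

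We now find the probes in $B_1$. The other two sets are treated in the same way. We have $\omega_1(B_1)\ge W(T)/162$. Apply Lemma 5.3 repeatedly, with $\theta=2g$, to the mass of what remains of $B_1$. This extracts pairwise separated subsets $G_1,\dots,G_M$ of $B_1$ with masses in $[2g,4g)$, where
$$M\ge\frac{W(T)/162-2g}{4g}\ge\frac{W(T)}{1000g}.$$
The subtrees $T[G_l]$ are edge-disjoint, so at least half of them have weight at most $2W(T)/M\le2000g$. By Lemma 5.1(2), each has weight at least $g$.

If $F$ is a uniformly random even subset of $G_l$, then each edge of $T[G_l]$ is in $J_T(F)$ with probability $1/2$. Hence some even $F\subseteq G_l$ has $w(T[G_l])/2\le d_T(F)\le w(T[G_l])$. This gives at least $M/2$ pairwise separated probes. ∎

## 6 Simulating Functions of an Unknown Rate.

Given the rate, separated probes yield independent signs whose means are different powers of one unknown number. We show that these signs can be combined into bounded, almost unbiased estimators of the functions we need. We use the following result.

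**Theorem 6.1** (Nacu and Peres [12, Theorem 2 and the remark after Definition 1]). Let $f$ be real analytic on a closed interval $I_0\subset(0,1)$, with values in $(0,1)$. There is an algorithm which reads independent tosses of a coin with unknown heads probability $p\in I_0$, and outputs a bit equal to $1$ with probability exactly $f(p)$. The number of tosses it reads has an exponential tail, uniformly over $p\in I_0$.

**Lemma 6.2.** Let $0<d_-<d_+$. There is $c>0$, depending only on $d_-,d_+$ and $R$, with the following property. For all $d,d_1,\dots,d_m\in[d_-,d_+]$ and every integer $0\le j\le cm$, there is a function $u_j:\{\pm1\}^m\to[0,1]$, with $u_0=1$, such that
$$\bigl|\mathbb E\,u_j(Y_1,\dots,Y_m)-(1-\exp(-2rd))^j\bigr|\le\exp(-cm)$$
whenever $r\in[1/R,R]$ and the $Y_i$ are independent signs with $\mathbb EY_i=\exp(-2rd_i)$.

*Proof.* In this proof, constants may depend on $d_-,d_+$ and $R$. Let $I=[\exp(-2Rd_+),\exp(-2d_-/R)]$, and call a random sign with mean $y$ a *$y$-sign*.

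*A geometric variable from identical signs.* Apply Theorem 6.1 to $f(p)=2p-1$ on the interval $\{(1+y)/2:y\in I\}$. This turns independent $y$-signs into a bit with mean $y$. Let Geo be the procedure which repeats this until the first $1$ appears, and returns the number $G$ of zeros before it. Then
$$\Pr(G=l)=y(1-y)^l\qquad(l\ge0).$$

Let $N$ be the number of signs Geo reads. If $N>K'l$, then either $G\ge l$, or the first $l$ repetitions together read more than $K'l$ signs. For a large constant $K'$, both events have probability exponentially small in $l$, uniformly over $y\in I$. Hence there are constants $\beta,K>1$ with
$$\mathbb E\beta^N\le K\qquad(y\in I). \tag{4}$$
Put $\pi=(1-\max I)/2$. Fix $\lambda,\eta\in(0,1)$ so small that
$$1+\frac{\exp(\lambda)(1+\eta K)-1}{\pi}\le\beta. \tag{5}$$

*Identical signs from different ones.* The interval $[d_-,d_+]$ is covered by a constant number of intervals $[d_0,(1+\eta)d_0]$ with $d_0\in[d_-,d_+]$. One of them contains $m'\ge c_1m$ of the $d_i$, say $d_1,\dots,d_{m'}$. Put $y=\exp(-2rd_0)\in I$. Then $\mathbb EY_i=y^{1+\eta_i}$ for $i\le m'$, where $\eta_i\in[0,\eta]$ does not depend on $r$.

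For $0\le\theta\le1$, the binomial series gives
$$1-y^\theta=\sum_{l\ge1}\kappa_l(\theta)(1-y)^l,\qquad \kappa_l(\theta)=\frac\theta l\prod_{i=1}^{l-1}\Bigl(1-\frac\theta i\Bigr)\in[0,\theta]. \tag{6}$$
Setting $\kappa_0=0$, we obtain $\mathbb E\kappa_G(\theta)=y-y^{1+\theta}$.

In the next procedure, calls are numbered in the order in which they begin, including recursive calls. Step 1 is a device for the analysis and will be removed.

**Procedure Sign** (call number $i$):

1. If $i>m'$, return a fresh independent $y$-sign.
2. Otherwise, with probability $1-\eta$, return $Y_i$.
3. With the remaining probability, run Geo, supplying its inputs by recursive calls to Sign. If $G=0$, return $+1$. If $G\ge1$, return a random sign with mean $(1-\eta)\kappa_G(\eta_i)/\eta$.

For a given call, let $Z$ count the calls with numbers at most $m'$ that are made during it, itself included. We claim that, conditionally on everything preceding the call,

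- (a) the call terminates almost surely and returns a $y$-sign;
- (b) $\mathbb E[\exp(\lambda Z)\mid\text{output}]\le\beta$ for both values of the output.

We use downward induction on $i$. For $i>m'$ both claims are immediate. Let $i\le m'$. The variables $Y_i,Y_{i+1},\dots$ have not yet been read, and all recursive calls have larger numbers. By (a) for these calls, Geo receives independent $y$-signs. So the call terminates, and its output has mean
$$(1-\eta)y^{1+\eta_i}+\eta\Bigl(y+\frac{1-\eta}{\eta}\bigl(y-y^{1+\eta_i}\bigr)\Bigr)=y.$$
This proves (a).

For (b), suppose that Step 3 is taken, and let $Z_1,\dots,Z_N$ be the counts of the calls made directly by Geo. Fix a sequence $\sigma$ of $l$ signs after which Geo stops. Successive conditioning, using (a) and (b), gives
$$\mathbb E\bigl[\exp(\lambda(Z_1+\dots+Z_l));\ \text{Geo reads }\sigma\bigr]\le\beta^l\Pr(\text{Geo reads }\sigma).$$
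Summing over $\sigma$ and using (4), we get
$$\mathbb E\exp(\lambda(Z_1+\dots+Z_N))\le K. \tag{7}$$
Hence $\mathbb E\exp(\lambda Z)\le\exp(\lambda)(1+\eta K)$. The variable $\exp(\lambda Z)-1$ is nonnegative, and each output has probability at least $\pi$. So (b) follows from (5).

*The required event.* Let $q=\lceil d_+/d_-\rceil$ and $\theta=d/(qd_0)\in(0,1]$. We obtain the power $y^\theta$ by the usual power-series method (see e.g. [9]). Letting $y\to0$ in (6) shows that $(\kappa_l(\theta))_{l\ge1}$ is a probability distribution. If $H$ is drawn from it independently of $G$, then $\Pr(G<H)=y^\theta$, since $\Pr(G\ge l)=(1-y)^l$.

The intersection of $q$ independent such events has probability $y^{q\theta}=\exp(-2rd)$. Let $\mathcal E$ be the event that $j$ independent such intersections all fail. It has probability $(1-\exp(-2rd))^j$, and it is determined by $jq$ runs of Geo and auxiliary randomness.

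Supply all these runs by calls to Sign. The bound (7) holds for each run, conditionally on the earlier ones. Step 1 is used only after $m'$ calls have been made. By Markov's inequality, this happens with probability at most $K^{jq}\exp(-\lambda m')$. For a small enough $c$, this is at most $\exp(-cm)$ whenever $j\le cm$.

Finally, let $u_j(Y_1,\dots,Y_m)$ be the probability, over the auxiliary randomness, that Step 1 is never used and $\mathcal E$ occurs. Only Step 1 refers to $r$, so the function $u_j$ does not depend on $r$. Its mean differs from $\Pr(\mathcal E)$ by at most $\exp(-cm)$. ∎

## 7 Comparing the Two Tree Metrics.

Fix two models $(T,\mu)$ and $(T',\mu')$ whose site distributions are within total variation distance $\delta$. Write $\mathbb E,\mathbb E'$ for their expectations and $\varphi,\varphi'$ for $\varphi_\mu,\varphi_{\mu'}$. Put $W=\min\{W(T),W(T')\}$.

We first show that $\varphi$ and $\varphi'$ nearly agree after a change of scale. The argument uses three conditionally independent groups of observations, a familiar device for latent variables [2]. One group is made to imitate the conditional mean of another, as with the proxy variables of [10]. In our setting each imitation is valid in only one of the two models, and we alternate between them.

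**Lemma 7.1.** There are constants $c,C,W_0,\delta_0>0$ such that, if $W\ge W_0$ and $\delta\le\delta_0$, then some $s\in[1/C,C]$ satisfies
$$|\varphi(z)-\varphi'(sz)|\le C\exp(Cz)\bigl(W\delta+\exp(-cW)\bigr)\qquad(z\ge0).$$

*Proof.* Take $W_0\ge\max\{1000g,2\}$, and let $B_0,B_1,B_2$ be as in Lemma 5.4. Choose a probe $Q\subseteq B_0$ of $T$, and put $d=d_T(Q)$ and $d'=d_{T'}(Q)$.

Both $\varphi(x)$ and $\varphi'(x)$ lie between $\exp(-2Rx)$ and $\exp(-2x/R)$. Also,
$$|\varphi(d)-\varphi'(d')|=|\mathbb EX_Q-\mathbb E'X_Q|\le2\delta.$$
So, for small $\delta_0$, the number $d'$ lies in a fixed interval $[d_-,d_+]\subset(0,\infty)$. We take this interval to contain $[g/2,2000g]$, and put $s=d'/d$.

Apply Lemma 6.2 with target $d$ to the signs $X_F$ of the probes in $B_1$, and call the resulting functions of the site $U_j$. Apply it with target $d'$ to the probes of $T'$ in $B_2$, and call the resulting functions $V_j$. For a constant $c_1>0$, put $J=\lfloor c_1W\rfloor$ and $\gamma=\exp(-c_1W)$. The functions take values in $[0,1]$, we have $U_0=V_0=1$, and for $j\le J$,
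$$\bigl|\mathbb E[U_j\mid r]-(1-\exp(-2rd))^j\bigr|\le\gamma,\qquad \bigl|\mathbb E'[V_j\mid r]-(1-\exp(-2rd'))^j\bigr|\le\gamma. \tag{8}$$

The sets $B_0,B_1,B_2$ are separated in both trees. Hence $X_Q$, $U_i$ and $V_j$ are independent given $r$ in *both* models. In the first model, $1-X_Q$ has conditional mean $1-\exp(-2rd)$. So for $i+j<J$, the first inequality in (8) gives
$$\bigl|\mathbb E[U_iV_j(1-X_Q)]-\mathbb E[U_{i+1}V_j]\bigr|\le2\gamma.$$
Here we need to know only that the conditional mean of $V_j$ lies in $[0,1]$. In the second model, the same argument gives
$$\bigl|\mathbb E'[U_iV_j(1-X_Q)]-\mathbb E'[U_iV_{j+1}]\bigr|\le2\gamma.$$
Replacing $\mathbb E'$ by $\mathbb E$ changes these two terms by at most $2\delta$ and $\delta$, respectively. Therefore
$$\bigl|\mathbb E[U_{i+1}V_j]-\mathbb E[U_iV_{j+1}]\bigr|\le4\gamma+3\delta. \tag{9}$$

Define the moments
$$M_j=\int(1-\exp(-2rd))^j\,d\mu,\qquad M_j'=\int(1-\exp(-2rd'))^j\,d\mu'.$$
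For $1\le j\le J$, apply (9) $j$ times to pass from $U_jV_0$ to $U_0V_j$. Together with (8), this gives
$$|M_j-M_j'|\le j(4\gamma+3\delta)+2\gamma+\delta\le6j(\gamma+\delta).$$
For $j>J$, both moments are at most $(1-\exp(-2Rd_+))^{c_1W}$. Also $M_0=M_0'$. Hence
$$\sup_{j\ge0}|M_j-M'_j|\le\Delta:=C_2\bigl(W\delta+\exp(-c_2W)\bigr)$$
for suitable constants $c_2,C_2$.

For $x>0$, the binomial series gives $\varphi(xd)=\sum_j(-1)^j\binom xjM_j$, and likewise for $\varphi'(xd')$ with $M'_j$. The function $(1-t)^x$ is a product of $\lceil x\rceil$ factors $(1-t)^\theta$ with $0<\theta\le1$. By (6), the absolute values of the coefficients of each factor sum to $2$. Thus $\sum_j|\binom xj|\le2^{x+1}$, and
$$|\varphi(xd)-\varphi'(xd')|\le2^{x+1}\Delta .$$
Take $x=z/d$. The case $z=0$ is trivial. ∎

The next lemma gives a noise bound of the type used in [6]: the error grows exponentially with the smaller of the two distances.

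**Lemma 7.2.** Under the assumptions of Lemma 7.1, there are constants $c,C$ such that, for every pair of taxa $a,b$, the distances $p=s\,d_T(a,b)$ and $p'=d_{T'}(a,b)$ satisfy
$$\min\{|p-p'|,1\}\le C\exp(C\min\{p,p'\})\bigl(W\delta+\exp(-cW)\bigr).$$

*Proof.* Let $\psi$ be either $\varphi$ or $\varphi'$. The derivative of $\psi$ at $x$ is at most $-(2/R)\exp(-2Rx)$. So for $0\le x\le x'$,
$$\psi(x)-\psi(x')\ge\frac2R\exp(-2R(x+1))\min\{x'-x,1\}. \tag{10}$$
Comparing the two expectations of $X_aX_b$ gives $|\varphi(p/s)-\varphi'(p')|\le2\delta$. It follows that
$$\varphi'(p)-\varphi'(p')\le2\delta+|\varphi'(p)-\varphi(p/s)|\qquad\text{if }p\le p',$$
$$\varphi(p'/s)-\varphi(p/s)\le2\delta+|\varphi(p'/s)-\varphi'(p')|\qquad\text{if }p'<p.$$
In each case, bound the left side from below by (10) and the right side from above by Lemma 7.1. The claim follows because $s$ and $1/s$ are bounded and $\delta\le W\delta$. ∎

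## 8 From Close Metrics to Common Edges.

It remains to show that agreement on short distances forces the long edges to agree. Call a tree *$\rho$-connected* if the graph on $S$ which joins taxa at distance at most $\rho$ is connected.

**Lemma 8.1.** A tree with weights at most $g$ and total weight $W\ge g$ is $\rho$-connected for $\rho=g(2\log_2(W/g)+5)$.

*Proof.* Start at an internal vertex and walk without backtracking, always entering the available branch of least total weight. At least two branches are available at each step. So the $i$th branch entered, including its first edge, has weight at most $W2^{-i}$. The walk therefore reaches a taxon within distance
$$\sum_{i\ge1}\min\{g,W2^{-i}\}\le g(\log_2(W/g)+2).$$
Map each vertex to a nearest taxon. Every taxon is mapped to itself, and adjacent vertices are mapped to taxa at distance at most $\rho$. ∎

The following lemma finds a split locally and then extends it along short pairs, as is done in [3]. It does not require an upper bound on the weights.

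**Lemma 8.2.** Let $T,T'$ be trees over $S$ with metrics $d,d'$, and let $T$ be $\rho$-connected. Let $\eta\le\rho$, and suppose that $|d(a,b)-d'(a,b)|\le\eta$ for all taxa $a,b$ with $\min\{d(a,b),d'(a,b)\}\le10\rho$. Then every edge of $T$ heavier than $2\eta$ induces a split of $T'$.

*Proof.* Let $e$ be such an edge, with split $A|B$. Call a pair of taxa *close* if its $d$-distance is at most $\rho$. Choose a close pair $a_0\in A$, $b_0\in B$, and let $U=\{x\in S:d(x,a_0)\le5\rho\}$. On $U$, the two metrics differ by at most $\eta$.

For $a,a'\in A\cap U$ and $b,b'\in B\cap U$, not necessarily distinct, we have
$$d'(a,b)+d'(a',b')-d'(a,a')-d'(b,b')\ge2w(e)-4\eta>0.$$
By the triangle inequality, the paths of $T'$ from $a$ to $a'$ and from $b$ to $b'$ then have no common vertex. So $T'[A\cap U]$ and $T'[B\cap U]$ are vertex-disjoint, and some edge $e'$ of $T'$ lies between them. The splits of $e$ and $e'$ agree on $U$.

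Now let $x,y$ be a close pair. If its path in $T$ contains $e$, then this path meets the path from $a_0$ to $b_0$. So $x$ and $y$ are within $d$-distance $2\rho$ of $a_0$, and both belong to $U$.

If its path in $T'$ contains $e'$, then this path meets the path of $T'$ from $a_0$ to $b_0$. Both paths have length at most $\rho+\eta\le2\rho$. So $x$ and $y$ are within $d'$-distance $4\rho$ of $a_0$, hence within $d$-distance $5\rho$. Again both belong to $U$.

Thus $e$ and $e'$ cut exactly the same close pairs. The graph of close pairs is connected, so the two edges induce the same split. ∎

*Proof of Theorem 4.1.* Let $\varepsilon=C(n^C\delta+\exp(-cW(T)))$, where $c$ is specified below and $C$ is then taken large. If $\varepsilon\ge g$, there is nothing to prove. So assume $\varepsilon<g$. For large $C$, this forces $\delta\le\min\{\delta_0,1/n\}$, and it forces $W(T)$ to exceed any given constant.

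By Corollary 5.2, the quantity $W=\min\{W(T),W(T')\}$ then satisfies
$$W\ge W_0,\qquad c_1W(T)\le W\le2gn$$
for a constant $c_1>0$. Let $s$ be as in Lemma 7.1, and put
$$\rho=1+\max\{s,1\}\,g\,(2\log_2(W/g)+5)=O(\log W).$$
By Lemma 8.1, at least one of $sT$ and $T'$ is $(\rho-1)$-connected.

For pairs with $\min\{p,p'\}\le10\rho$, the right side of the bound in Lemma 7.2 is at most $W^{O(1)}(W\delta+\exp(-\Omega(W)))$. This in turn is at most
$$\eta:=C_2\bigl(n^{C_2}\delta+\exp(-c_2W(T))\bigr),$$
where $c_2$ and $C_2$ do not depend on the choice of $c$ and $C$. Take $c=c_2$ and $C\ge C_2$. Then $\eta\le(C_2/C)\varepsilon$. For large $C$, we therefore have $\eta<1$ and $2\eta\le s\varepsilon$.

Since $\eta<1$, the metrics of $sT$ and $T'$ differ by at most $\eta$ on all these pairs. In particular, $sT$ is $\rho$-connected. By Lemma 8.2, every edge of $sT$ heavier than $2\eta$ induces a split of $T'$. This includes every edge whose weight in $T$ exceeds $\varepsilon$. ∎

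**Note:** We do not know whether (3) can be achieved in polynomial time. We also do not know whether it holds when the rates are not bounded away from zero and infinity. The lower bound of Section 3 applies to both questions, since it assumes nothing about running time and remains valid for any larger class of rate distributions.
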